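# Sharp Coverage Thresholds for Simultaneous Confidence Bounds on Aggregated Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We study SubsetMaxT, the bootstrap procedure of Xu, Qian, Yin and Wang (2026) for simultaneous inference on subset sums of $m$ independent effects. With $n$ observations per test, their guarantee requires $m=o(\sqrt n)$, whatever the subset family. We prove a stronger finite-sample bound for the same procedure under the same assumptions. Coverage is asymptotically valid for every downward-closed family when $m\log m=o(n)$. If admissible subsets have at most $k$ elements, then $k^2\log^3m=o(n)$ suffices. If the family is also a matroid, or is defined by a bounded number of linear constraints, then $k\log^4m=o(n)$ suffices. The last two conditions are sharp, including the logarithms: beyond either one, coverage can tend to zero for bounded data. The main tool is a new anti-concentration inequality for the maximum normalized subset sum.

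## 1. Introduction

In subgroup experiments and benchmark comparisons, an analyst often inspects many independent estimates and reports the total effect of a promising subset. Xu et al. (2026) proposed SubsetMaxT to give valid lower confidence bounds after such a search. Its critical value is a bootstrap quantile of the largest standardized subset sum.

Their coverage theorem (Theorem 5.1) has two costs. The first is a sum of $m$ marginal Kolmogorov distances, which is of order $m/\sqrt n$ for skewed sample means. It forces $m=o(\sqrt n)$ even when only small subsets are admissible. The second is the variance estimation error multiplied by $\log|\mathcal A|$, where $\mathcal A$ is the subset family. For the family of all subsets, this also forces $m=o(\sqrt n)$.

We reduce both costs. For sample means, the resulting sufficient conditions are as follows, where $k$ bounds the size of an admissible subset.

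| Family | Xu et al. require | Sufficient here |
|---|---|---|
| Any, including all subsets | $m^2=o(n)$ | $m\log m=o(n)$ |
| Any with subsets of size at most $k$ | $m^2=o(n)$ | $k^2\log^3m=o(n)$ (sharp) |
| Cardinality constraint, boundedly many linear constraints, or matroid | $m^2=o(n)$ | $k\log^4m=o(n)$ (sharp) |

The main difficulty is the second cost. Standard anti-concentration bounds the density of the Gaussian subset maximum by $C\sqrt{\log(e|\mathcal A|)}$, and we show that downward closure alone allows nothing better. When there are few constraints, however, the optimal subset stays close to the solution of a linear program (LP) and is stable under noise. This stability reduces the density bound to $C\log(em)$.

**Contributions.** We (i) prove anti-concentration inequalities for linearly constrained and matroid families, uniformly over the variances; (ii) deduce a two-sided coverage bound that improves the bound of Xu et al. term by term and does not depend on the level or the bootstrap size; and (iii) construct examples showing that both thresholds in $k$ are exact.

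## 2. Related Work

High-dimensional central limit theorems (Chernozhukov et al., 2017) have recently reached near-optimal or optimal rates for singular covariances (Lopes & Masini, 2026; Chernozhukov et al., 2026). They treat general rectangles, and Section 5 shows that they give a much smaller range here. For individual $t$-statistics, Fan et al. (2007) obtained the range $\log m=o(n^{1/3})$ under independence, and Su & Zhao (2026) found sharp rates under dependence. Our condition for $k=1$ agrees with the former.

Anti-concentration for Gaussian maxima is due to Nazarov (2003) and Chernozhukov et al. (2015). A related bound for maxima of projected norms appears in arXiv:2612.24214. The quantity we bound is essentially the total convex influence of De et al. (2021; 2023). Proposition 4.1 adapts their general estimates, and we claim no novelty for it.

Our proofs borrow several ideas. The link between stability and fluctuations comes from Chatterjee (2014). Reduced costs were used to study random integer programs by Dyer & Frieze (1989) and Dey et al. (2020). Linearizing a scan statistic by fixing a signal parameter is standard (Speakman et al., 2016). The matroid proof combines the decision-tree argument of O'Donnell & Servedio (2007), the telescoping argument of Kane (2014), and greedy sampling as in Karger (1998). The examples are modeled on Talagrand's (1996) random monotone sets, the designs of Nisan & Wigderson (1994), and the tribes function of Ben-Or & Linial (1985).

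## 3. Inference for Subset Sums

The pairs $(\hat\theta_i,\hat\sigma_i)$, $i\le m$, are independent. Assume $\sigma_i^2=\operatorname{Var}(\hat\theta_i)\in(0,\infty)$ and $\hat\sigma_i\in(0,\infty)$ almost surely. Put $Z_i=(\hat\theta_i-\theta_i)/\hat\sigma_i$.

Let $\mathcal A$ be a nonempty family of nonempty subsets of $\{1,\dots,m\}$, closed under taking nonempty subsets. Suppose its members have size at most $k$, and write
$$L=\log(em),\qquad H=\log(e|\mathcal A|)\le kL.$$
For a vector $z$, let $z^+$ be its positive part and let $z_S$ be $z$ with the coordinates outside $S$ set to zero. Define
$$u_S=\frac{\sigma_S}{\|\sigma_S\|},\qquad M(z)=\max\Big\{0,\ \max_{S\in\mathcal A}\langle u_S,z\rangle\Big\}.$$
Define $\hat u_S$ and $\hat M$ in the same way from $\hat\sigma$. Both maxima are monotone, sublinear and 1-Lipschitz. Downward closure gives $M(z)=M(z^+)$, since deleting nonpositive coordinates increases a positive ratio.

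Throughout, $G$ is standard normal in $\mathbb R^m$, $\phi$ is the normal density, and $\bar\Phi=1-\Phi$. Constants $c,C>0$ are universal unless stated otherwise.

### 3.1. Bootstrap Calibration

Fix $\alpha\in(0,1)$ and an integer $B\ge(1-\alpha)/\alpha$. Draw independent standard normal vectors $\omega_1,\dots,\omega_B$, independently of the data. SubsetMaxT takes $\hat c$ to be the $\lceil(1-\alpha)(B+1)\rceil$-th smallest of the values $\hat M(\omega_j)$. It reports $\sum_{i\in S}\hat\theta_i-\hat c\|\hat\sigma_S\|$ as a lower bound for $\sum_{i\in S}\theta_i$. Its simultaneous coverage is
$$\mathrm{cov}=\mathbb P(\hat M(Z)\le\hat c).$$
Let $c^\circ$ be the same order statistic of the values $M(\omega_j)$. For an independent $G$, exchangeability gives
$$\mathrm{cov}^\circ:=\mathbb P(M(G)\le c^\circ)\ge1-\alpha.$$

## 4. Anti-Concentration of the Subset Maximum

Let $f$ be the density of $M(G)$ on $(0,\infty)$, and put
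$$g=\mathbb EM(G),\qquad \kappa=\sup_{t>0}\,(t+g)f(t).$$
The number $\kappa$ measures how much coverage can change under a small shift or rescaling of the test statistics.

### 4.1. General Families

**Proposition 4.1.** *For every family and all variances, $\kappa\le C\min\{H,\sqrt m\}$.*

The proof is in Appendix A.

### 4.2. Linearly Constrained Families

**Theorem 4.2** (Few constraints). *Let $\mathcal A=\{S\ne\varnothing:A\mathbf 1_S\le b\}$, where $A$ is nonnegative and has $r\ge1$ rows. For all variances,*
$$\kappa\le C\big(L\sqrt H+rL^2\big).$$

Up to powers of $\log m$, this replaces $\log|\mathcal A|$ by its square root when $r$ is small. No condition is placed on the sizes of the entries of $A$.

The proof, in Appendix B, splits $G$ into a main part and a small independent noise. From the main part we solve at most $3m^2$ LPs and record one direction for each. With high probability, the maximizing direction $u_S$ is close to one of them. Anti-concentration then depends on the length of this list in place of $|\mathcal A|$.

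### 4.3. Matroid Families

Quotas on many disjoint or nested groups need many rows, but they define matroids.

**Theorem 4.3** (Matroids). *If $\mathcal A\cup\{\varnothing\}$ is the family of independent sets of a matroid of rank at most $k$, then $\kappa\le C\sqrt{kL^3}$ for all variances.*

The proof, in Appendix C, conditions on the magnitudes $|G_i|$ and views the greedy algorithm as a decision tree that reads their signs.

## 5. Finite-Sample Coverage Guarantees

Let $K$ be the smallest of the following quantities that applies:

- $H$ or $\sqrt m$, for any family;
- $L\sqrt H+rL^2$, for a family defined by $r$ constraints;
- $\sqrt{kL^3}$, for a matroid.

With $r$ constraints, separating the cases $H\le rL^2$ and $H>rL^2$ gives $K\le2L\sqrt{rH}\le2\sqrt{rkL^3}$.

Let $\Delta_i(\delta)$ be the least $\Delta\ge0$ such that
$$\bar\Phi(e^\delta x+\delta)-\Delta\le\mathbb P(Z_i>x)\le\bar\Phi(e^{-\delta}x-\delta)+\Delta\quad\text{for all }x\ge0,\tag{1}$$
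and set
$$R(\delta)=\sum_{i=1}^m\Delta_i(\delta)+\mathbb P\Big(\max_i|\hat\sigma_i^2/\sigma_i^2-1|\ge\delta\Big).$$

**Theorem 5.1** (Coverage error). *For every $\delta\in(0,1/5]$,*
$$|\mathrm{cov}-\mathrm{cov}^\circ|\le R(\delta)+C\delta K.$$
*In particular, $\mathrm{cov}\ge1-\alpha-R(\delta)-C\delta K$. Moreover, with probability at least $1-\alpha-R(\delta)$, the widened bounds*
$$\sum_{i\in S}\theta_i\ge\sum_{i\in S}\hat\theta_i-e^{5\delta}\hat c\,\|\hat\sigma_S\|-2\delta\sum_{i\in S}\hat\sigma_i\tag{2}$$
*hold for all $S\in\mathcal A$.*

The proof is in Appendix D. Each $\Delta_i(\delta)$ is at most the Kolmogorov distance from $Z_i$ to $N(0,1)$, and $K\le H$. The theorem therefore implies Theorem 5.1 of Xu et al., up to the universal constant. For sample means, $\Delta_i(\delta)$ is exponentially small in $n\delta^2$.

**Corollary 5.2** (Sample means). *Let $\hat\theta_i$ be the mean of $n_i\ge n$ i.i.d. observations with mean $\theta_i$, and let $\hat\sigma_i$ be its usual standard error. Suppose*
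$$\mathbb P(|\hat\sigma_i^2/\sigma_i^2-1|\ge\delta)\le2e^{-c_0n_i\delta^2}\qquad(0<\delta<1).\tag{3}$$
*Then, with constants depending only on $c_0$,*
$$|\mathrm{cov}-\mathrm{cov}^\circ|\le CK\sqrt{\frac{\log(emn)}n}.$$
*For $C/\sqrt n\le\delta\le1/5$, the bounds (2) have coverage at least $1-\alpha-3me^{-cn\delta^2}$.*

The proof is in Appendix E. Condition (3) is one of the two assumptions in Corollary 5.2 of Xu et al. The other is not needed. The error tends to zero whenever $K^2L=o(n)$: use $K\le\sqrt m$ if $n\ge m^2$, and $\log(emn)\le3L$ otherwise. This gives the table in Section 1.

For comparison, Theorem 1 of Chernozhukov et al. (2026) bounds the Gaussian approximation error for $p$ standardized sums by $C\log(ep)$ times the Gaussian width times the bound on a single summand. With bounded data and known variances, this gives $H^{3/2}/\sqrt n$ here. That bound vanishes when $m^3=o(n)$ for all subsets, and when $k^3L^3=o(n)$ for a cardinality limit $k\le\sqrt m$. Our conditions are $mL=o(n)$ and $kL^4=o(n)$, and they allow estimated variances.

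## 6. Sharpness

**Theorem 6.1** (Failure beyond the thresholds). *Fix $\alpha$. Let $m,n\to\infty$ with $L\le k\le m^{1/3}$ and $L^3=o(n)$. Give each test $n$ observations from a shifted and positively rescaled copy of the density $2x$ on $[0,1]$. Then (3) holds with a universal $c_0$, and the following statements hold for any admissible sequence of bootstrap sizes.*

*(a) If $k^2L^3/n\to\infty$, there are downward-closed families of sets of size at most $k$ for which $\mathrm{cov}\to0$ with equal variances.*

*(b) If $kL^4/n\to\infty$, there are variances for which $\mathrm{cov}\to0$ for the family $\{S:1\le|S|\le k\}$.*

The proof is in Appendix F. Every downward-closed family has a nonnegative linear description, with one row for each minimal excluded set. Part (a) thus lies within the setting of Xu et al., and it shows that the structural assumptions in Theorems 4.2 and 4.3 cannot be dropped.

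Part (b) uses widely separated variances, so it establishes sharpness among guarantees that are uniform in the variances. We do not claim that the dependence on a growing $r$, or the condition $m\log m=o(n)$, is optimal.

## References

- Ben-Or, M. and Linial, N. (1985). Collective coin flipping, robust voting schemes and minima of Banzhaf values. *FOCS*.
- Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer.
- Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* 162.
- Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45.
- Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
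- De, A., Nadimpalli, S. and Servedio, R. (2021). Convex influences. arXiv:2109.03107.
- De, A., Nadimpalli, S. and Servedio, R. (2023). Gaussian approximation of convex sets by intersections of halfspaces. arXiv:2311.08575.
- Dey, S., Dubey, Y. and Molinaro, M. (2020). Branch-and-bound solves random binary IPs in polytime. arXiv:2007.15192.
- Dyer, M. and Frieze, A. (1989). Probabilistic analysis of the multidimensional knapsack problem. *Math. Oper. Res.* 14.
- Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* 53.
- Fan, J., Hall, P. and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's t or bootstrap calibration be applied? *JASA* 102.
- *Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations* (2026). arXiv:2612.24214.
- Jing, B.-Y., Shao, Q.-M. and Wang, Q. (2003). Self-normalized Cramér-type large deviations for independent random variables. *Ann. Probab.* 31.
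- Kane, D. (2014). The average sensitivity of an intersection of half spaces. *STOC*.
- Karger, D. (1998). Random sampling and greedy sparsification for matroid optimization problems. *Math. Program.* 82.
- Lopes, M. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.
- Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.* 1807.
- Nisan, N. and Wigderson, A. (1994). Hardness vs randomness. *JCSS* 49.
- O'Donnell, R. and Servedio, R. (2007). Learning monotone decision trees in polynomial time. *SIAM J. Comput.* 37.
- Speakman, S., Somanchi, S., McFowland, E. and Neill, D. (2016). Penalized fast subset scanning. *J. Comput. Graph. Statist.* 25.
- Su, Z.-Y. and Zhao, Y.-K. (2026). Sharp high-dimensional self-normalized central limit theorems. arXiv:2611.31060.
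- Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica* 16.
- Wang, Q. (2005). Limit theorems for self-normalized large deviation. *Electron. J. Probab.* 10.
- Xu, W., Qian, H., Yin, W. and Wang, X. (2026). Simultaneous confidence bounds for aggregated effects via exact subset optimization. *ICML*, PMLR 306.

## A. Proof of Proposition 4.1

Let $Y=\max_{u\in\mathcal U}\langle u,G\rangle$ for a finite set $\mathcal U$ of unit vectors. Conditioning on each projection in turn gives the density
$$f_Y(t)=\phi(t)\sum_{u\in\mathcal U}\mathbb P\big(\langle w-\langle w,u\rangle u,G\rangle\le t(1-\langle w,u\rangle)\ \ \forall w\in\mathcal U\big).$$
Hence $f_Y/\phi$ is nondecreasing, as in Chernozhukov et al. (2015). In particular, the hazard rate of $Y$ is at most $\phi(t)/\bar\Phi(t)\le1+t^+$. For $s,t\ge0$ and $0<h\le1/(1+t)$, these two facts give
$$\mathbb P(Y>t-s)\le e^{(1+t)s}\,\mathbb P(Y>t),\qquad f_Y(t)\le\frac eh\,\mathbb P(t<Y\le t+h).\tag{4}$$

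Gaussian concentration states that $\mathbb P(|M(G)-g|\ge s)\le2e^{-s^2/2}$. By (4),
$$f(t)\le2e(1+t)\exp\big(-((|t-g|-1)^+)^2/2\big).$$
Outside $[g/2,2g]$ we have $t+g\le3|t-g|$. Consequently,
$$\kappa\le C(1+g^2),\qquad \kappa\le C+3\sup_{g/2\le t\le2g}tf(t).\tag{5}$$
Since $g^2\le2H$, the first bound follows.

Differentiating $\mathbb P(M(G/s)>t)=\mathbb P(M(G)>st)$ at $s=1$ gives
$$tf(t)=\mathbb E\big[(\|G\|^2-m)\mathbf 1\{M(G)>t\}\big].\tag{6}$$
This is at most $\sqrt{2m}$ by Cauchy–Schwarz, and (5) completes the proof. $\square$

## B. Proof of Theorem 4.2

**Lemma B.1.** *Let $\psi$ be a maximum of finitely many nonconstant affine functions, and let $v_1,\dots,v_N$ have norm at most one. For standard normal $V$ and $h>0$,*
$$\mathbb E\Big[\mathbf 1\{t<\psi(V)\le t+h\}\max_j\langle\nabla\psi(V),v_j\rangle^+\Big]\le h\sqrt{2\log(N+1)}.$$

*Proof.* Add $v_0=0$ and put $\Psi_\beta(w)=\beta^{-1}\log\sum_{j=0}^Ne^{\beta\langle w,v_j\rangle}$. Let $\psi_\beta$ be the analogous smoothing of $\psi$.

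The field $F=\nabla\Psi_\beta\circ\nabla\psi_\beta$ takes values in the convex hull of the $v_j$. Its divergence is the trace of a product of two positive semidefinite matrices, so it is nonnegative. With $\chi(s)=\min\{(s-t)^+,h\}$, Gaussian integration by parts gives
$$\mathbb E[\chi'(\psi_\beta)\langle\nabla\psi_\beta,F\rangle]=\mathbb E[\chi(\psi_\beta)(\langle F,V\rangle-\operatorname{div}F)]\le h\,\mathbb E\max_{j\ge0}\langle v_j,V\rangle\le h\sqrt{2\log(N+1)}.$$
Convexity gives $\langle w,\nabla\Psi_\beta(w)\rangle\ge\max_{j\ge0}\langle w,v_j\rangle-\beta^{-1}\log(N+1)$. Let $\beta\to\infty$. The gradients of $\psi_\beta$ are bounded and converge almost everywhere, and $\psi(V)$ has no atoms, so dominated convergence applies. $\square$

*Proof of Theorem 4.2.* By (5), we may assume $g^2\ge C_0rL^2$, where $C_0$ is a large constant chosen below. Then $r\le g^2\le m$. It suffices to prove $f(t)\le CL$ for $0<t\le2g$.

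Put $\ell=2\sqrt L$ and $\epsilon=\eta/\ell$, where $\eta\le1/2$ is a small constant. For independent standard normal vectors $W,V$, write
$$G'=W+\epsilon V,\qquad G=G'/\sqrt{1+\epsilon^2}.$$
Outside an event of probability $C/m$,
$$\|W\|_\infty\le\ell,\quad \|V\|_\infty\le\ell,\quad M(W)\le2g,\quad g/2\le M(G')\le3g.\tag{7}$$

**Step 1: a list of LP solutions.** Let
$$\Lambda=\{j/(\sqrt m\,\sigma_i):1\le i\le m,\ 1\le j\le3m\}.$$
For $\lambda>0$, put $\mu=\lambda\sigma$ and $\xi_i(z)=2\mu_iz_i-\mu_i^2\le z_i^2$. Every $S\in\mathcal A$ satisfies
$$\sum_{i\in S}\xi_i(z)=2\|\mu_S\|\langle u_S,z\rangle-\|\mu_S\|^2\le M(z)^2.\tag{8}$$

For each $\lambda\in\Lambda$, let $\mathrm{LP}$ be the maximum of $\sum_ix_i\xi_i(W)$ over $x\in[0,1]^m$ with $Ax\le b$. Writing $A_i$ for the columns of $A$, duality gives
$$\mathrm{LP}=\min_{y\ge0}\Big[\langle y,b\rangle+\sum_i(\xi_i(W)-\langle A_i,y\rangle)^+\Big].$$
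This piecewise linear function attains its minimum at a vertex of one of its pieces. Such a vertex is determined by $r$ independent equations of the forms $y_j=0$ and $\langle A_i,y\rangle=\xi_i(W)$. Call a choice of these equations a basis. There are at most $(2m)^r$ bases. For a fixed basis, $y$ depends only on $W_I$, where $I$ is the set of at most $r$ tests in the basis.

When $y\ge0$, define
$$\tau_i=\frac{\mu_i}2+\frac{\langle A_i,y\rangle}{2\mu_i}\ge\frac{\mu_i}2,$$
so that $\xi_i(W)-\langle A_i,y\rangle=2\mu_i(W_i-\tau_i)$. Almost surely, for every basis, $W_i\ne\tau_i$ for all $i\notin I$.

Take the first optimal basis in a fixed order, and put $Q=Q_\lambda=\{i:W_i>\tau_i\}$. This set depends only on $W$. By complementary slackness, an optimal $x$ equals one on $Q$ and zero outside $Q\cup I$. Thus $Q\in\mathcal A\cup\{\varnothing\}$, and on (7) we have $\mathrm{LP}\le\sum_Q\xi_i(W)+r\ell^2$.

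For $S\in\mathcal A$, the inequality $\langle y,A\mathbf 1_S\rangle\le\langle y,b\rangle$ gives $\sum_S\xi_i(W)\le\mathrm{LP}-2\sum_{S\triangle Q}\mu_i|W_i-\tau_i|$. Therefore, on (7),
$$\sum_S\xi_i(G')-\sum_Q\xi_i(G')\le r\ell^2-2\sum_{S\triangle Q}\mu_i\big(|W_i-\tau_i|-\epsilon|V_i|\big).\tag{9}$$

**Step 2: little weight lies near the thresholds.** Fix $\lambda\in\Lambda$ and any basis. Condition on $W_I$, and suppose $y\ge0$. For $i\in J=\{i\notin I:\tau_i\le2\ell\}$, define
$$X_i=\Big(1+|V_i|-\frac{|W_i-\tau_i|}\epsilon\Big)^+,\qquad Y_i=\frac{W_i}{3\ell}\mathbf 1\{\tau_i<W_i\le3\ell\},\qquad \nu_i=\frac{\mu_i}{4\ell}\le1.$$
The pairs $(X_i,Y_i)$ are conditionally independent. Since $\mathbb P(|W_i-\tau_i|\le s)\le2s\phi(\tau_i)e^{\tau_is}$ and $\epsilon\tau_i\le1$,
$$\mathbb E(e^{X_i}-1)\le2\epsilon\phi(\tau_i)\,\mathbb E\big[(1+|V_i|)e^{2(1+|V_i|)}\big]=:C_1\epsilon\phi(\tau_i).$$
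Also,
$$\mathbb EY_i=\frac{\phi(\tau_i)-\phi(3\ell)}{3\ell}\ge\frac{\phi(\tau_i)}{6\ell}.$$

Set $\vartheta=10^{-3}$ and $\eta=\vartheta/(12C_1)$. For $x\ge0$ and $0\le w\le1$, we have $e^{x-w}\le e^x-w/2$. Together with convexity of the exponential, this gives
$$\mathbb Ee^{\nu_i(X_i-\vartheta Y_i)}\le1+\nu_i\mathbb E(e^{X_i}-1)-\tfrac12\nu_i\vartheta\,\mathbb EY_i\le1.$$
Apply Markov's inequality and a union bound over at most $3m^2(2m)^r$ choices. With probability at least $1-1/m$, every $\lambda\in\Lambda$ and every basis with $y\ge0$ satisfy
$$\sum_J\nu_i(X_i-\vartheta Y_i)\le4rL.\tag{10}$$

Assume (7) and (10), and return to the optimal basis. On $Q$ we have $\mu_i\le2W_i$, so
$$\|\mu_Q\|^2\le2\sum_Q\mu_iW_i\le2\|\mu_Q\|M(W).$$
Hence $\sum_Q\mu_iW_i\le2M(W)^2\le8g^2$. Multiplying (10) by $16\ell^2$ now gives
$$4\ell\sum_J\mu_iX_i\le11\vartheta g^2+CrL^2.\tag{11}$$

**Step 3: the maximizer is close to the list.** Let $S$ attain $M'=M(G')$, and let $\lambda^*=M'/\|\sigma_S\|$. At $\lambda^*$, equality holds in (8). Deleting an element cannot increase the sum, so $\xi_i(G')\ge0$ on $S$. This gives $\lambda^*\sigma_i\le2G_i'\le4\ell$ for $i\in S$.

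Choose $i\in S$ with the largest $\sigma_i$. The numbers $j\|\sigma_S\|/(\sqrt m\,\sigma_i)$ have spacing in $[m^{-1/2},1]$, and $1\le M'\le3\sqrt m$. Thus some $\lambda\in\Lambda$ satisfies $M'-1\le\|\mu_S\|\le M'$.

For this $\lambda$, we have $\mu_i\le4\ell$ on $S\cup Q$. By (8), the left side of (9) is at least $-1$, so
$$\sum_{S\triangle Q}\mu_i\Big(\frac{|W_i-\tau_i|}\epsilon-|V_i|\Big)\le\frac{r\ell^2}\epsilon.$$
Extend the formula for $X_i$ to all $i$. The bracket above is at least $1-X_i$. By (7), $X_i\le2\ell$ on $I$, and $X_i=0$ when $\tau_i>2\ell$. Using (11),
$$\|\mu_S-\mu_Q\|^2\le4\ell\sum_{S\triangle Q}\mu_i\le\frac{4r\ell^4}\eta+32r\ell^3+4\ell\sum_J\mu_iX_i\le0.011g^2+CrL^2.$$
For large $C_0$, this is at most $g^2/36$, while $\|\mu_S\|\ge g/2-1\ge g/3$. Hence $Q\ne\varnothing$ and $\langle u_S,u_Q\rangle\ge1/2$.

**Step 4: the density bound.** Condition on $W$. Apply Lemma B.1 to $\psi(V)=\max_S\langle u_S,G\rangle$ and the vectors $u_{Q_\lambda}$, with $u_\varnothing=0$. Almost everywhere, $\nabla\psi=\epsilon u_S/\sqrt{1+\epsilon^2}$ for the maximizing $S$. On (7) and (10), its inner product with some listed vector is at least $\epsilon/4$. Therefore
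$$\mathbb P(t<M(G)\le t+h)\le\frac{4h}\epsilon\sqrt{2\log(3m^2+1)}+\frac Cm\le ChL+\frac Cm.$$
Take $h=1/(3m)$ in (4). This gives $f(t)\le CL$ for $0<t\le2g$, as required. $\square$

## C. Proof of Theorem 4.3

Fix $t>0$. Put $\rho_i=|G_i|$ and $x_i=\mathbf 1\{G_i>0\}$. Given $\rho$, the indicator $F(x)=\mathbf 1\{M(G)>t\}$ is a monotone function of independent fair bits. Write $\partial_iF=F|_{x_i=1}-F|_{x_i=0}$. Since $F|_{x_i=0}$ does not depend on $\rho_i$, (6) gives
$$tf(t)=\frac12\sum_i\mathbb E[(\rho_i^2-1)\partial_iF]\le\mathbb E\Big[\max_i\rho_i^2\sum_i\mathbb E_x\partial_iF\Big].$$
As $\mathbb E\max_i\rho_i^2\le CL$, it suffices by (5) to prove $\sum_i\mathbb E_x\partial_iF\le C\sqrt{kL}$ for every $\rho$.

Maximizing (8) over $\lambda$ shows that $F(x)=1$ exactly when some $\lambda>0$ and some admissible $S\subseteq\{i:x_i=1\}$ satisfy
$$\lambda\sum_{i\in S}(2\sigma_i\rho_i-\lambda\sigma_i^2)>t^2.$$
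Split $(0,\infty)$ into at most $(m+1)^2$ intervals on which these $m$ affine weights and zero have a fixed weak order. Let $F_j$ be the same indicator with $\lambda$ restricted to interval $j$. Each $F_j$ is monotone, and $F=\max_jF_j$.

To evaluate $F_j$, scan the weights preceding zero in decreasing order. Query $x_i$ only if adding $i$ to the current set preserves independence, and add it if $x_i=1$. This greedy algorithm is optimal for every $\lambda$ in the interval, so its output determines $F_j$.

Let $q_{ij}$ indicate that $x_i$ is queried. It does not depend on $x_i$, and $q_{ij}=0$ implies $\partial_iF_j=0$. The sum $T_j=\sum_iq_{ij}(2x_i-1)$ is a stopped simple random walk with at most $k$ upward steps. If it is positive, it has at most $2k$ steps. Hoeffding's maximal inequality therefore gives $\mathbb P(T_j\ge s)\le e^{-s^2/(4k)}$ for $s>0$.

The indicators $D_j=F_j(1-\max_{l<j}F_l)$ are disjoint and sum to $F$. When $q_{ij}=0$, monotonicity gives $\partial_iD_j\le0$. Hence
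$$\sum_i\mathbb E_x\partial_iF\le\sum_{i,j}\mathbb E_x[q_{ij}\partial_iD_j]=2\sum_j\mathbb E_x[D_jT_j]\le2\,\mathbb E_x\max_jT_j^+\le C\sqrt{kL}.\qquad\square$$

## D. Proof of Theorem 5.1

Suppose $\max_i|\hat\sigma_i^2/\sigma_i^2-1|<\delta$. Corresponding entries of $u_S$ and $\hat u_S$ then differ by a factor of at most $e^{2\delta}$. Since both maxima depend only on positive parts,
$$e^{-2\delta}M\le\hat M\le e^{2\delta}M,\qquad e^{-2\delta}c^\circ\le\hat c\le e^{2\delta}c^\circ.\tag{12}$$
Jensen's inequality gives $g\ge M(\mathbb EG^+)\ge M(\mathbf 1)/3$. Hence $M(z+\delta\mathbf 1)\le M(z)+3\delta g$ for every $z$.

Enlarging the probability space if needed, write $Z_i^+$ as its quantile function evaluated at $U_i$. Here the $U_i$ are independent uniforms, independent of the bootstrap draws. Put $G_i=\Phi^{-1}((U_i+\Delta_i(\delta))\bmod1)$. Then $G$ is standard normal and independent of $c^\circ$. By the upper inequality in (1),
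$$Z_i^+\le e^\delta(G_i+\delta)^+\quad\text{whenever }U_i<1-\Delta_i(\delta).\tag{13}$$
Combining (12) and (13),
$$\mathrm{cov}\ge\mathbb P\big(M(G+\delta\mathbf 1)\le e^{-5\delta}c^\circ\big)-R(\delta).$$

Suppose the event on the right fails while $M(G)\le c^\circ$. There are two cases.

- If $M(G)=0$, then $M(G+\delta\mathbf 1)>0$. With $m'$ tests occurring in $\mathcal A$, this has probability at most $m'2^{1-m'}\delta\phi(0)\le\delta$.
- If $M(G)>0$, then $1-3\delta\ge e^{-5\delta}$ shows that $\log(M(G)+g)$ lies within $5\delta$ below $\log(c^\circ+g)$. Away from its atom, this variable has density at most $\kappa$. The probability is at most $5\delta\kappa$.

Thus $\mathrm{cov}\ge\mathrm{cov}^\circ-R(\delta)-\delta(1+5\kappa)$.

Shifting the uniforms in the other direction gives a coupling with $Z_i^+\ge e^{-\delta}(G_i-\delta)^+$, except with probability $\Delta_i(\delta)$. Therefore
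$$\mathrm{cov}\le\mathbb P\big(M(G)\le e^{5\delta}c^\circ+3\delta g\big)+R(\delta)\le\mathrm{cov}^\circ+5\delta\kappa+R(\delta).$$
Section 4 gives $1+\kappa\le CK$, which proves the first claim.

Finally, in the first coupling, (12) and $M(G)\le c^\circ$ imply $\hat M(G^+)\le e^{4\delta}\hat c$. Multiply (13) by $\hat\sigma_i$, sum over $S$, and use $(G_i+\delta)^+\le G_i^++\delta$. This gives (2). $\square$

## E. Proof of Corollary 5.2

Constants here may depend on $c_0$. We may assume $n$ is large, since otherwise the claims are trivial. Fix a test, put $N=n_i$, and standardize its observations $X_1,\dots,X_N$. Let $s^2$ be their sample variance and $T=\sum X_j/(\sum X_j^2)^{1/2}$.

We use Theorem 2.1 of Jing et al. (2003). Put
$$D_x=(1+x)^2\,\mathbb E\big[X^2\min\{1,(1+x)|X|/\sqrt N\}\big].$$
For an absolute constant $A_0$, that theorem gives
$$\Big|\log\frac{\mathbb P(T\ge x)}{\bar\Phi(x)}\Big|\le A_0D_x\quad\text{if }0\le x\le\sqrt N\text{ and }D_x\le(1+x)^2/A_0.$$

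By (3), $\mathbb Ee^{\sqrt N(1-s^2)^+}\le C$. Since $\sum X_j^2\ge(N-1)s^2$, it follows that $(\mathbb Ee^{-X^2/\sqrt N})^N\le Ce^{-\sqrt N}$. Hence
$$\mathbb Ee^{-X^2/\sqrt N}\le1-N^{-1/2}+C/N.$$
The inequality $e^{-u}-1+u\ge\min(u,u^2)/3$ now gives $\mathbb E[X^2\min(1,X^2/\sqrt N)]\le C/\sqrt N$. Using $|X|\le1+X^2$, we obtain $D_x\le C(1+x)^3/\sqrt N$.

We have $\{Z_i\ge x\}=\{T\ge x'\}$, where $x'=x\sqrt{N/(N-1+x^2)}$ and $|x'-x|\le C(1+x)^3/N$. Thus
$$\Big|\log\frac{\mathbb P(Z_i>x)}{\bar\Phi(x)}\Big|\le\frac{C(1+x)^3}{\sqrt n}\qquad(0\le x\le c\sqrt n).\tag{14}$$
The passage to a strict inequality uses continuity of the bounds in $x$.

Moving from $x$ to $e^\delta x+\delta$ or to $e^{-\delta}x-\delta$ changes $\log\bar\Phi$ by at least $c\delta(1+x)^2$. Let $x_0=c'\delta\sqrt n$ for a small constant $c'$, and suppose $x_0\ge1$. By (14), condition (1) holds with $\Delta=0$ on $[0,x_0]$. For $x>x_0$, monotonicity bounds both $\mathbb P(Z_i>x)$ and $\bar\Phi(e^\delta x+\delta)$ by $\bar\Phi(x_0/2)$.

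Hence $\Delta_i(\delta)\le e^{-x_0^2/8}$, and $R(\delta)\le3me^{-cn\delta^2}$ for $C/\sqrt n\le\delta\le1/5$. This proves the claim about (2). For the first claim, take $\delta=C\sqrt{\log(emn)/n}$ in Theorem 5.1. If this exceeds $1/5$, the claim is trivial. $\square$

## F. Proof of Theorem 6.1

The standardized observations are bounded, so Hoeffding's inequality for U-statistics gives (3). Their third moment is $-\gamma$ for a constant $\gamma>0$. We first show that this skewness destroys coverage when the Gaussian maximum is sufficiently concentrated.

**Lemma F.1.** *In the setting of Theorem 6.1, take equal variances. Suppose that, for some $a\asymp\sqrt{kL}$,*
$$M(G)=a+o_P\big(L\sqrt{k/n}\big),\qquad \max_{S\in\mathcal A}\|G_S^+\|\le(1+o_P(1))a.\tag{15}$$
*Then $\mathrm{cov}\to0$.*

*Proof.* Put $\varepsilon=\sqrt{L/n}$, so that $\varepsilon a\asymp L\sqrt{k/n}$. By (3), $\max_i|\hat\sigma_i/\sigma_i-1|=O_P(\varepsilon)$.

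Let $G$ be any standard normal vector, possibly dependent on the data, and let $S$ attain either $M(G)$ or $\hat M(G)$. With probability tending to one, $G_S\ge0$. By (12) and (15), both $\|G_S\|$ and $\langle u_S,G\rangle$ equal $(1+o_P(1))a$. The component of $G_S$ orthogonal to $u_S$ therefore has norm $o_P(a)$. Also,
$$\|\hat u_S-u_S\|=O_P(\varepsilon),\qquad \langle\hat u_S-u_S,u_S\rangle=-\tfrac12\|\hat u_S-u_S\|^2.$$
Thus $\langle\hat u_S-u_S,G\rangle=o_P(\varepsilon a)$ for both maximizers, and
$$\hat M(G)=a+o_P(\varepsilon a).\tag{16}$$
If $\hat c>s$, at least $\lfloor\alpha(B+1)\rfloor\ge\alpha B/2$ bootstrap values exceed $s$. Markov's inequality and (16) give $\hat c\le a+o_P(\varepsilon a)$.

For the self-normalized sum $T$ of a fixed law with finite fourth moment and skewness $-\gamma$, Wang (2005) proves
$$\frac{\mathbb P(T\ge y)}{\bar\Phi(y)}=e^{\gamma y^3/(3\sqrt n)}\Big[1+O\Big(\frac{1+y}{\sqrt n}\Big)\Big],\qquad 0\le y=O(n^{1/6}).$$
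Since $\mathbb P(Z_i\ge y)\ge\mathbb P(T\ge y(1+1/n))$, in this range
$$\log\mathbb P(Z_i\ge y)\ge\log\bar\Phi(y)+\frac{\gamma y^3/3-C(1+y)}{\sqrt n}.$$

For $0\le x\le2\sqrt L$, put $y=x+(c_1x^2-C_1)/\sqrt n=x+o(1)$. The normal hazard rate between $x$ and $y$ is of order $1+x$. Choosing $c_1$ small and then $C_1$ large therefore gives $\mathbb P(Z_i\ge y)\ge\bar\Phi(x)$ whenever $y>0$. Under the quantile coupling,
$$Z_i^+\ge G_i+(c_1G_i^2-C_1)/\sqrt n\quad\text{whenever }0\le G_i\le2\sqrt L.$$

Let $S$ attain $\hat M(G)$. With probability tending to one, the last inequality holds throughout $S$, and the nonzero entries of $\hat u_S$ are at least $1/(2\sqrt k)$. Since $\|G_S\|^2\asymp kL$, with probability tending to one,
$$\hat M(Z)\ge\hat M(G)+\frac1{\sqrt n}\Big(\frac{c_1\|G_S\|^2}{2\sqrt k}-C_1\sqrt k\Big)\ge a+c\varepsilon a>\hat c.\qquad\square$$

In both constructions below, leftover tests are admitted only as singletons. They contribute $O_P(\sqrt L)=o_P(a)$ and do not affect (15).

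### Proof of part (a)

Choose a prime $q\in[m/(2k),m/k]$, and put $d=\lfloor k/100\rfloor$ and $N=q^d$. Identify $kq$ tests with $\{1,\dots,k\}\times\mathbb F_q$. A block is the graph on $\{1,\dots,k\}$ of a polynomial of degree less than $d$. Admit all nonempty subsets of the $N$ blocks.

We have $\log N\asymp kL$ and $k\le\sqrt{2q}$. A block meets at most $\binom kjq^{d-j}\le N(k/q)^j$ other blocks in exactly $j$ points for $j<d$, and none for $j\ge d$.

For one block, let $Y$ be the maximum of $\langle u_S,G\rangle$ over its subsets of size at least $k/4$. For fixed $\nu>0$, define $t=t_\nu$ by
$$p:=\mathbb P(Y>t)=\nu/N.$$
Since $\bar\Phi(t)\le p\le2^k\bar\Phi(t)$, we have $t^2\sim2\log N$.

*Small subsets.* Two subsets of a block have correlation $\rho\le1-|S\triangle S'|/(2k)$. By considering the sum of their statistics, the probability that both exceed $t$ is at most
$$\bar\Phi\big(t\sqrt{2/(1+\rho)}\big)\le\bar\Phi(t)\,e^{-t^2|S\triangle S'|/(8k)}.$$
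The second moment method gives
$$p\ge\frac{2^{k-1}\bar\Phi(t)}{(1+e^{-t^2/(8k)})^k}=2^{k-o(k)}\bar\Phi(t).$$
A block has at most $2^ke^{-k/8}$ subsets of size less than $k/4$. The probability that any such subset of any block exceeds $t$ is therefore at most $\nu e^{-k/8+o(k)}\to0$.

*Overlapping blocks.* Suppose two blocks share a set $I$ of $j$ tests. Let $Y^0$ be $Y$ with $G_I$ replaced by zero. Then $Y\le Y^0+2k^{-1/2}\sum_IG_i^+$. Also $Y\ge Y^0$ when $G_I\ge0$, so $\mathbb P(Y^0>s)\le2^j\mathbb P(Y>s)$ for all $s$. With $\beta=2(1+t)/\sqrt k$, (4) gives
$$\mathbb P(Y>t\mid G_I)\le2^jp\exp\Big(\beta\sum_IG_i^+\Big).$$
The two blocks are independent given $G_I$. The probability that both exceed $t$ is thus at most $p^2(8e^{2\beta^2})^j$. Since $2\beta^2\le(0.16+o(1))\log q$, this is eventually at most $p^2q^{j/4}$.

The number of blocks with $Y>t$ has mean $\nu$ and variance at most
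$$\nu+\nu^2\sum_{j\ge1}(kq^{-3/4})^j=\nu+o(1).$$
For fixed $\nu>1$, Chebyshev's and Markov's inequalities now give
$$\mathbb P(t_\nu<M(G)\le t_{1/\nu})\ge1-2/\nu-o(1).$$

Since $Y$ is 1-Lipschitz, Gaussian isoperimetry says that $s\mapsto\Phi^{-1}(\mathbb P(Y\le s))$ increases at rate at least one. Hence $t_{1/\nu}-t_\nu=O_\nu((\log N)^{-1/2})$. With $a=t_1$, we obtain
$$M(G)=a+O_P\big((kL)^{-1/2}\big).$$
This gives the first condition in (15) when $k^2L^3/n\to\infty$. By Gaussian concentration and a union bound, the largest norm of $G$ on a block is at most $\sqrt k+\sqrt{2\log N}+O_P(1)=(1+o_P(1))a$. Lemma F.1 applies. $\square$

### Proof of part (b)

First consider an auxiliary family with equal variances. Form $N=\lfloor m^{1/3}\rfloor$ disjoint groups of $q=\lfloor m^{2/3}\rfloor$ tests, and admit the sets of size at most $k$ within one group. Define $x_0$ by $q\bar\Phi(x_0)=k$. Then $(2/3-o(1))L\le x_0^2\le2L$.

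Within one group, write $G_{(1)}\ge G_{(2)}\ge\cdots$ and put
$$Y=\frac1{\sqrt k}\sum_{i\le k}G_{(i)},\qquad U=\sum_i(G_i-x_0)^+,\qquad a_0=\frac{kx_0+\mathbb EU}{\sqrt k}.$$
Given $G_i>x_0$, the variable $x_0(G_i-x_0)$ is stochastically at most a unit exponential. Thus $\mathbb EU\le k/x_0$ and $a_0\sim\sqrt k\,x_0$. Bernstein's inequality gives $\mathbb P(x_0|U-\mathbb EU|>2\sqrt{ks}+s)\le2e^{-s}$. Taking $s=10L$ and using $k\ge L$,
$$\mathbb P\big(|U-\mathbb EU|>C\sqrt k\big)\le2m^{-10}.\tag{17}$$

The expected number of coordinates above $x_0-1$ is at least $ke^{x_0-1}$, and the expected number above $x_0+1$ is at most $ke^{-x_0}$. Chernoff bounds therefore give $|G_{(k)}-x_0|\le1$, except with probability at most $m^{-2}$ for large $m$.

If $N_0$ coordinates exceed $x_0$, then $N_0=k+O_P(\sqrt k)$ and
$$0\le kx_0+U-\sqrt k\,Y\le|N_0-k|\,|G_{(k)}-x_0|.$$
Together with (17), this shows that the median of $Y$ is at least $a_0-C$ and that $\mathbb P(Y>a_0+C)\le2m^{-10}$.

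Since $Y$ is convex in $G$, Ehrhard's (1983) inequality says that $s\mapsto\Phi^{-1}(\mathbb P(Y\le s))$ is concave. Its inverse $\psi$ is convex and increasing, and $Y$ has the law of $\psi(\zeta)$ for standard normal $\zeta$. The preceding bounds give
$$\psi(0)\ge a_0-C,\qquad \psi(3\sqrt L)\le a_0+C.$$
By convexity, the slope of $\psi$ on $(-\infty,2\sqrt L]$ is at most $2C/\sqrt L$.

The maximum of $N$ independent standard normals is $z_N+O_P(L^{-1/2})$, where $z_N=\bar\Phi^{-1}(1/N)\le\sqrt L$. The maximum of $Y$ over the groups is therefore
$$a+O_P(1/L),\qquad a=\psi(z_N)=a_0+O(1).$$

With probability tending to one, every group satisfies $G_{(k)}\ge x_0-1\ge\sqrt{L/2}\ge G_{(1)}/2$. On this event, $j^{-1/2}\sum_{i\le j}G_{(i)}$ increases for $j\le k$, because $\sqrt{1+1/j}-1\le1/(2j)$. Hence $M(G)=a+O_P(1/L)$, which gives the first condition in (15) when $kL^4/n\to\infty$. By (17), uniformly over admissible subsets of all groups,
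$$\|G_S^+\|\le\sqrt k\,x_0+\Big(U\max_iG_i^+\Big)^{1/2}=\sqrt k\,x_0+O_P(\sqrt k).$$
Lemma F.1 shows that coverage tends to zero for the auxiliary family.

Finally, number the groups, counting each leftover test as a separate group. Give group $j$ standard deviation $w^j$, and admit all nonempty sets of size at most $k$. Keep the standardized data and the bootstrap draws fixed, and let $w\to\infty$.

Each $\hat u_S$ converges to the auxiliary vector for the part of $S$ in the highest group that it meets. Thus $\hat M(Z)$ and $\hat c$ converge to their auxiliary counterparts. By Fatou's lemma, the lower limit of $\mathbb P(\hat M(Z)>\hat c)$ is at least the auxiliary noncoverage probability. Choosing a sufficiently large finite $w$ for each $n$ proves (b). $\square$
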